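# Precision analysis of real-valued ontology functions in the tree-shaped mapping setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-dividing ontology learning gives each concept one real number. It maps two ontologies onto each other by listing, for each concept, the $N$ concepts of the other ontology with the nearest values. We ask how much average precision P@N any such function can guarantee when true similarity is distance in a tree and ties count as correct. For two ontologies with at most $n$ concepts in all, placed in a common tree with arbitrary edge lengths, the worst-case optimum has order $\max\{1/N,(\log\ell)/\ell\}$, where $\ell=1+\log_2(n/N)$. If both ontologies are copies of one tree with unit edges, the loss stops growing when $\ell$ reaches $\log^2N$, and the guarantee over trees of all sizes has order $\log\log N/\log^2N$. We also study similarity measuring inside one unit-edge tree by Euclidean vectors. As $N\to\infty$, the guarantee over trees of all sizes tends to $0$ with $1.24\log_2^2N$ coordinates and to $1$ with $2.41\log_2^2N$ coordinates.

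**Keywords:** Ontology mapping, Ontology function, Multi-dividing setting, Precision, Tree metric

## Introduction

An ontology records the concepts of a field and the relations between them, very often as a tree. Two basic tasks are to find the concepts most similar to a given one, either in the same ontology (similarity measuring) or in a second one (ontology mapping). Multi-dividing ontology learning [1, 2] treats both by learning a real-valued function on the concepts, and it is designed for trees.

Gao and Chen [1] proved that the empirical optimum of the multi-dividing criterion converges to the expected optimum in the linear combination setting. Their experiments use a different measure, the average precision P@N of a mapping between two trees. They also observe that the training criterion ignores depth, because it only compares different branches. This leaves a question that comes before any choice of criterion: **how well can one real number per concept map two tree-shaped ontologies?**

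Several lines of work are close to this question. Sarkar [3] embedded trees in the hyperbolic plane with distortion arbitrarily near one, and De Sa et al. [4] analysed the numerical cost of doing so. Gokhale et al. [5] represented reachability in a rooted tree in three dimensions. Lui et al. [6] bounded the precision of Lipschitz dimension reduction on continuous domains. Snoeck et al. [7] showed that separating neighbours from non-neighbours needs dimension of order $\log n$ for most graphs. Abraham et al. [8] controlled the distortion of distances to nearest neighbours, but not their ranks. Avdiukhin et al. [9] preserved the $N$-nearest-neighbour lists of general data exactly, in dimension polynomial in $N$ up to logarithmic factors, and proved a lower bound linear in $N$. Alstrup et al. [10] and Demaine et al. [11] packed trees into blocks so that paths from the root meet few blocks. Our hard examples build on the complete tree, the standard obstruction in that problem.

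Taking tree distance as the true similarity, we determine the worst-case P@N of mapping up to constant factors, for both weighted and unit-edge trees. For similarity measuring in unit-edge trees, we locate within a factor of two the dimension at which the guarantee passes from $0$ to $1$ as $N\to\infty$. To our knowledge these results are new.

We first describe the problem and its relation to the linear combination setting. We then give the main results and their proofs, and close with open problems.

## Ontology mapping problem

Logarithms are to base 2, and $\asymp$ means equality up to absolute constant factors. Let $T$ be a finite tree with positive edge lengths and distance $\rho$. Write $B(u,r)$ for a closed ball, and $B_M(u)$ for the smallest closed ball about $u$ with at least $M$ vertices. In a rooted tree, $|u|$ is the distance to the root and $u\wedge w$ is the lowest common ancestor.

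Two ontologies are disjoint sets $O_1,O_2$ of at least $N$ concepts each, placed at vertices of $T$. Concepts may share a vertex. For a concept $u$, take the smallest ball about $u$ containing at least $N$ concepts of the other ontology. These concepts form the *correct set* $C(u)$, so ties count as correct.

An ontology function is a map $f:O_1\cup O_2\to\mathbb R$. All functions are taken to be *generic*, meaning that distinct pairs have distinct distances. The list $L(u)$ consists of the $N$ concepts $w$ of the other ontology with the smallest $|f(u)-f(w)|$. As in [1], precision is averaged over both ontologies:
$$
\mathrm{P@N}(f)=\frac1{N\,|O_1\cup O_2|}\sum_{u\in O_1\cup O_2}|L(u)\cap C(u)|.
$$

We consider three guarantees. In each, the function may depend on the tree and on $N$.

- $\mathsf P(n,N)$ is the infimum of $\max_f\mathrm{P@N}(f)$ over instances with at most $n$ concepts.
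- $\mathsf P_{\rm unit}(n,N)$ is the same infimum when all edges have length one and each ontology has exactly one concept at every vertex.
- $\mathsf S(N,m)$ concerns a single unit-edge tree with more than $N$ vertices and a function into Euclidean space $\mathbb R^m$. The list of $u$ holds the $N$ nearest other vertices, and those in $B_{N+1}(u)$ are correct. We take the best average precision, then the infimum over trees of all sizes.

## Linear combination setting

In [1], concepts are vectors $v\in\mathbb R^p$ and $f(v)=\sum_{t=1}^p\sum_{q=1}^d\beta_{tq}\phi_q(v_t)$. Our upper bounds hold for all generic functions, and hence for every basis and sample size. Conversely, suppose the concepts have distinct first coordinates, $\phi_q(x)=x^{q-1}$, and $d$ is the number of concepts. By interpolation this class contains every function, so it also attains our lower bounds.

Mapping on a line is a partition problem. A *block partition* is a partition into sets of at most $N$ elements.

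**Lemma 1.** *For every $f$ there is a block partition of $O_2$ such that each list $L(u)$, $u\in O_1$, lies in two blocks. Conversely, given a block partition of $O_2$ and a chosen block for each $u\in O_1$, there is an $f$ for which each $L(u)$ contains the chosen block.*

*Proof.* Each list consists of $N$ consecutive elements in the order of $O_2$ by $f$. Cutting this order into runs of length $N$ gives the first claim. For the second, put the $j$-th block, and the concepts that chose it, within $1/10$ of the integer $j$. $\square$

Thus functions that divide the real axis into separate pieces, as multi-dividing functions do, are optimal up to a constant factor. The pieces, however, need not be branches of the tree.

## Main results and proofs

Put $\ell=1+\log(n/N)$.

**Theorem 1.** *For all $N\ge1$ and $n\ge2N$,*
$$\mathsf P(n,N)\asymp\max\Big\{\frac1N,\frac{\log\ell}{\ell}\Big\}.$$

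**Theorem 2.** *For all $N\ge3$ and $n\ge2N$, with $\lambda=\min\{\ell,\log^2N\}$,*
$$\mathsf P_{\rm unit}(n,N)\asymp\frac{\log\lambda}{\lambda}.$$
*In particular, $\inf_n\mathsf P_{\rm unit}(n,N)\asymp\log\log N/\log^2N$.*

**Theorem 3.** *As $N\to\infty$, $\mathsf S(N,m)\to0$ if $m\le1.24\log^2N$, and $\mathsf S(N,m)\to1$ if $m\ge2.41\log^2N$.*

We use two elementary operations throughout.

- *Separation.* For $Y>0$, a tree with $q$ vertices can be split into components of size at most $Y$ by deleting at most $q/Y$ vertices. Repeatedly delete a deepest vertex whose subtree has more than $Y$ vertices, and set that subtree aside.
- *Tie breaking.* A small perturbation of the edge lengths makes the distances of distinct pairs distinct and preserves strict inequalities. If concepts share a vertex, we first hang each on a short new edge. The $N$ nearest candidates of $u$ are then cut out by a ball and are all correct.

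### Trees with arbitrary edge lengths

A *join tree* of a family $(E(u))_{u\in Q}$ is a tree on $Q$ in which $R(w)=\{u:w\in E(u)\}$ is connected for every $w$. The next lemma is a form of the known fact that balls in a tree are totally balanced [12]; see [13] for join trees.

**Lemma 2.** *Let $E(u)=B(u,r_u)\cap X$, $u\in Q$, where $X$ is a set of vertices of a weighted tree. The family can be ordered so that the intersections of each member with the earlier members are nested. Consequently every subfamily has a join tree.*

*Proof.* Root the tree and order by decreasing $r_u-|u|$. Let $v$ precede $u$, and put $z=u\wedge v$ and $\theta=r_v-|v|+2|z|$. We claim that
$$E(u)\cap E(v)=\{w\in E(u):|w|\le\theta\}.$$
Let $w\in E(u)$. If the path from $u$ to $w$ contains $z$, then
$$\rho(z,w)\le r_u-|u|+|z|\le r_v-|v|+|z|,$$
which gives both $w\in E(v)$ and $|w|\le\theta$. Otherwise $u$ and $w$ lie below the same child of $z$, and $v$ does not. Then $\rho(v,w)=|v|+|w|-2|z|$, which is at most $r_v$ exactly when $|w|\le\theta$. This proves the claim, and so the intersections are nested.

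Join each member to an earlier one with the largest intersection. Every element of $R(w)$ except the first is then joined to an earlier element of $R(w)$, so we have a join tree. The same argument applies to any subfamily. $\square$

The next lemma is the main step. A centroid decomposition alone would give the fraction $1/k$ in it. The extra factor $\log k$ comes from regrouping elements of similar popularity along a second join tree.

**Lemma 3.** *There is an absolute constant $k_0$ with the following property. Let $(E(u))_{u\in Q}$ be $N$-element subsets of $X$, where $|X|\le|Q|=q$, such that every subfamily has a join tree. If $k\ge\max\{k_0,\,4+\log(q/N)\}$, some block partition of $X$ satisfies*
$$\sum_{u\in Q}\max_{A\text{ a block}}|A\cap E(u)|\ge\frac{qN}{24}\cdot\frac{\log k}{k}.$$

*Proof.* Put $\alpha=(\log k)/k$. Elements not assigned below become singleton blocks.

*Step 1: a first partition.* In a join tree on $Q$, delete a centroid, that is, a vertex leaving components of at most half the size. Recurse in each component. Let $K_c$ be the component from which $c$ is deleted. The sets $K_c$ containing a given $u$ are nested and at least halve at each step. Hence
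$$\text{at most }1+\log(b/a)\text{ of them have size in }[a,b].\tag{1}$$

If $R(w)\neq\emptyset$, let $c(w)$ be its first deleted vertex and put $\sigma(w)=|K_{c(w)}|$. By connectedness, $R(w)\subseteq K_{c(w)}$. The sets $A_c=\{w:c(w)=c\}\subseteq E(c)$ form a block partition, and $E(u)$ meets $A_c$ only if $u\in K_c$.

Let $Q'$ be the set of $u$ with $|E(u)\cap A_c|\le\alpha N$ for all $c$. If $|Q'|\le q/2$, this partition suffices. So assume $|Q'|>q/2$.

*Step 2: a range of popularities.* Give $w$ the weight $\pi(w)=|R(w)\cap Q'|\le\sigma(w)$. The total weight exceeds $qN/2$. Discard the elements with $\pi(w)<N/8$, whose total weight is at most $qN/8$. By (1), the others satisfy
$$\sum_w\sigma(w)\le N\sum_{c:\,|K_c|\ge N/8}|K_c|\le qNk.$$
Discarding also those with $\pi(w)<\sigma(w)/(8k)$ therefore loses at most another $qN/8$.

The remaining weight is at least $qN/4$, and the individual weights lie in $[N/8,q]$. This interval is covered by $\lceil2k/\log k\rceil\le3/\alpha$ intervals of the form $[y,y\sqrt k\,]$. So for some $y$ there is a set $W$ of total weight at least $\alpha qN/12$ on which
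$$y\le\pi(w)\le y\sqrt k,\qquad y\le\sigma(w)\le8k^{3/2}y.$$
By (1), each $E(u)\cap W$ meets at most $4+\frac32\log k\le2\log k$ of the sets $A_c$. Thus
$$|E(u)\cap W|\le x:=2\alpha N\log k\qquad(u\in Q').$$

*Step 3: a second partition.* Take a join tree on $Q'$ and separate it with $Y=48y\sqrt k\log k$. Remove from $W$ every element lying in $E(c)$ for a deleted vertex $c$. The weight removed is at most
$$(q/Y)\,x\,y\sqrt k=\alpha qN/24.$$

For each surviving $w$, the set $R(w)\cap Q'$ lies in one component. Group the surviving elements by this component. Counting incidences, each group has at most
$$Yx/y=96N\log^3k/\sqrt k\le N$$
elements when $k_0$ is large. For each undeleted $u\in Q'$, all surviving elements of $E(u)$ lie in one group. The required sum is therefore at least the surviving weight, which is at least $\alpha qN/24$. $\square$

The matching obstruction is as follows.

**Lemma 4.** *Let $h\ge2$, $D=h^2$ and $s=\lceil N/h\rceil$. Give the nodes $x$ of a complete $D$-ary tree with $h$ levels disjoint $s$-element sets $H_x$. Let $x_0,\dots,x_{h-1}$ be a uniformly random path from the root to a leaf. For every block partition,*
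$$\mathbb E\max_A\Big|A\cap\bigcup_iH_{x_i}\Big|\le3s.$$

*Proof.* Write $a_A(x)=|A\cap H_x|$, let $Y$ be the maximum, and put
$$Z=\sum_{i<j}\sum_Aa_A(x_i)\,a_A(x_j).$$
Squaring the sum for the best block gives $Y^2\le sY+2Z$, so $Y\le s+\sqrt{2Z}$. Given $x_i$, the node $x_j$ is uniform among $D^{j-i}$ nodes. Hence $\mathbb E[a_A(x_j)\mid x_i]\le N/D^{j-i}$. Since $\sum_Aa_A(x_i)=s$, we get $\mathbb EZ\le2hsN/D\le2s^2$. Jensen's inequality finishes the proof. $\square$

**Proof of Theorem 1.** For the lower bound, assume $|O_1|\ge|O_2|$ and break ties. For $u\in O_1$, let $E(u)$ be its $N$ nearest concepts in $O_2$. Apply Lemmas 2 and 3 with $k=\max\{k_0,\ell+3\}$, and then Lemma 1. This gives precision at least $(\log k)/(48k)$. Singleton blocks give at least $1/(2N)$.

For the upper bound, let $h=\min\{N,\lfloor\ell/(4\log\ell)\rfloor\}$. If $h<2$, then $N=1$ or $\ell$ is bounded, and the claim is trivial. Otherwise take the tree of Lemma 4 with unit edges. To each node $x$ at depth $i$, attach an edge of length $i+1$ and place $H_x$ at its end. These sets form $O_2$. Place $4N$ concepts of $O_1$ at each node of depth $h-1$. The number of concepts is at most $6ND^{h-1}\le6N2^{\ell/2}\le n$.

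A concept $u\in O_1$ is at distance exactly $h$ from $H_x$ if $x$ is on its path to the root, and is farther from every other $H_x$. Since $hs\ge N$, its correct set is the union of these $h$ sets. By Lemmas 1 and 4, any $f$ gives the concepts of $O_1$ at most $6s$ correct answers on average. Also $|O_2|/|O_1|\le s/(2N)\le1/h$. So $\mathrm{P@N}(f)\le13/h$. $\square$

### Trees with unit edges

Unit edges limit how many vertices can have a given vertex among their nearest neighbours. For $M\ge2$, put
$$g(M)=2^{\frac12\log^2M+4\log M}.$$

**Lemma 5.** *In a rooted unit-edge tree, at most $g(M)$ vertices $u$ satisfy $|B(u,|u|+1)|\le M$.*

*Proof.* Such vertices have depth less than $M$, and there are at most $M$ of them at depth $0$ or at depth $1$. Fix $t\ge2$, and let $u$ be uniform on the set $X$ of those at depth $t$, assumed nonempty. Let $u_s$ be its ancestor at depth $s$, and let $\gamma_s$ be the expected number of vertices of depth $s$ in $B(u,t+1)$. Then $\sum_s\gamma_s\le M$.

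This ball contains every descendant of $u_{\lfloor s/2\rfloor}$ at depth $s$. Writing $\mathrm H$ for entropy, we get
$$\mathrm H(u_s)-\mathrm H(u_{\lfloor s/2\rfloor})\le\log\gamma_s\qquad(1\le s\le t).\tag{2}$$

Let $J=\lfloor\log t\rfloor$. For $1\le j\le J$, let $a_j$ be the mean of $\mathrm H(u_s)$ over $2^{j-1}\le s<2^j$, and let $a_0=0$. Averaging (2) and using concavity gives $a_j-a_{j-1}\le\log(M/2^{j-1})$. Two further uses of (2), together with $\lfloor t/4\rfloor<2^{J-1}$, give $\mathrm H(u)\le a_J+2\log M$. Hence
$$\log|X|\le2\log M+J\log M-\frac{J(J-1)}2\le2\log M+\frac12\Big(\log M+\frac12\Big)^2.$$
Summing over at most $M$ depths proves the lemma. $\square$

**Lemma 6.** *Let $0<\varepsilon\le1$, and let $T$ be a unit-edge tree with $q\ge M$ vertices. Its vertices can be partitioned into sets $U_i$, contained in subtrees $T_i$, such that:*

1. *$|T_i\setminus U_i|\le1$, $\ M\le|T_i|\le9g(M)/\varepsilon$, and $\sum_i|T_i|\le(1+\varepsilon)q$;*
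2. *for all but $\varepsilon q$ vertices $u$, the ball $B_M(u)$ computed in the subtree $T_i$ with $u\in U_i$ is contained in $B_M(u)$ computed in $T$.*

*Proof.* Root $T$ and let $S=\lceil2g(M)/\varepsilon\rceil$. While more than $3S$ vertices remain, take a deepest vertex $c$ with at least $S$ proper descendants. Each child subtree has at most $S$ vertices, so some of these subtrees have total size in $[S,2S)$. Remove them as $U_i$, and let $T_i$ be spanned by $U_i\cup\{c\}$. The final remainder is both the last set and the last subtree. There are at most $q/S$ removals, and (1) of the lemma follows.

The subtrees partition the edges. Call a vertex *shared* if it lies in more than one of them. There are at most $2q/S$ pairs consisting of a subtree and one of its shared vertices.

Suppose the inclusion fails for $u\in U_i$, and let $r$ be the radius of $B_M(u)$ in $T$. Then $B(u,r)\cap T_i$ has fewer than $M$ vertices. So $B(u,r)$ leaves $T_i$ through a shared vertex $c$ with $\rho(u,c)+1\le r$. By Lemma 5, applied to $T_i$ rooted at $c$, each pair accounts for at most $g(M)$ failures. The total is at most $\varepsilon q$. $\square$

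**Proof of Theorem 2.** The lower bound follows from Theorem 1 if $\ell\le\log^2N$ or $N$ is bounded. Otherwise apply Lemma 6 with $M=N$ and $\varepsilon=1/N$. In each $T_i$, break ties and apply Lemma 3 to the sets of $N$ nearest vertices, with a common $k\asymp\log^2N$. Restrict the blocks to $U_i$, and combine them into a block partition of $O_2$.

Three things reduce the count of correct answers: vertices counted in more than one subtree, the exceptions in Lemma 6, and the vertex removed from each subtree's blocks. Each costs at most one answer per concept of $O_1$ on average. Lemma 1 therefore gives precision at least
$$\frac12\Big(\frac{\log k}{24k}-\frac3N\Big)\asymp\frac{\log\log N}{\log^2N}.$$

For the upper bound we may assume that $\lambda$, and hence $N$, is large. Put
$$a=\Big\lfloor\frac{\sqrt\lambda}8\Big\rfloor,\quad b=\Big\lfloor\frac{\sqrt\lambda}{8\log\lambda}\Big\rfloor,\quad h=ab\asymp\frac{\lambda}{\log\lambda},\quad \tau=b2^a,\quad G=\lceil N^{1/3}\rceil,$$
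and take $D$ and $s$ as in Lemma 4. Then
$$(D+1)^b\le N^{1/4},\qquad\tau\le N^{1/4},\qquad D^h\le2^{\lambda/32}.$$
Define increasing depths $t_{jb+i}=(b+i)2^j$ for $0\le j<a$ and $0\le i<b$. They are all less than $\tau$, and $t_{i+b}=2t_i$ whenever both are defined.

First build a skeleton of depth $8\tau+1$. Vertices at the depths $t_i$ have $D$ children. Vertices at depths $2\tau$, $4\tau$ and $8\tau$ have $G$ children. All other internal vertices have one child. Next, to each skeleton vertex $x$ at a depth $t_i$, attach a path of $t_i-1$ edges followed by a set $H_x$ of $s$ leaves. These leaves have depth $2t_i$.

The skeleton has $D^hG^3$ leaves. The other vertices of the tree number at most $D^h(9\tau G^2+\tau+s)$, which is an $O(1/h)$ fraction of the whole. The two ontologies have at most $32ND^h\le n$ concepts in all.

Let $u$ be a skeleton leaf. Then
$$w\in B(u,|u|)\iff|u\wedge w|\ge|w|/2.$$
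So this ball contains $H_x$ if $x$ is an ancestor of $u$, and misses $H_x$ otherwise. It has at least $hs\ge N$ vertices, so it contains the correct set of $u$.

We now count its vertices outside the sets $H_x$. Those of depth $y$ descend from the ancestor of $u$ at depth $\lceil y/2\rceil$. The interval $[y/2,y)$ contains either at most $b$ of the depths $t_i$ and none of $2\tau,4\tau,8\tau$, or exactly one of the latter and no $t_i$. So there are at most $\max\{(D+1)^b,G\}=G$ such vertices at each depth, and at most $(8\tau+2)G\le s$ in all.

By Lemmas 1 and 4, the skeleton leaves of either ontology receive at most $7s$ correct answers on average. Hence $\mathrm{P@N}(f)=O(1/h)$ for every $f$. $\square$

### Similarity measuring with several coordinates

We use three published results.

- **(A)** Sarkar [3]: for every $\eta>0$, a finite weighted tree embeds in the hyperbolic plane with distortion at most $1+\eta$ after scaling. Hyperbolic discs are Euclidean discs in the Poincaré model. So, after tie breaking, there are points $y_w\in\mathbb R^2$ such that each ball of the tree is cut out by a Euclidean disc with no $y_w$ on its boundary.
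- **(B)** Haussler [14]: a family of subsets of a finite set $P$, with VC dimension at most two and pairwise symmetric differences larger than $\delta|P|$, has $O(\delta^{-2})$ members.
- **(C)** Kabatiansky and Levenshtein [15]: the kissing number of $\mathbb R^m$ satisfies $\kappa_m\le2^{0.402m}$ for large $m$.

For mapping, (A) already makes every list of the larger ontology correct with two coordinates: put each of its concepts at the centre of its disc. In similarity measuring the same point must serve as both query and answer, and this is why Theorem 3 needs more.

**Proof of Theorem 3.** Since $\mathsf S(N,m)$ is nondecreasing in $m$, it suffices to treat the two extreme dimensions.

*Too few coordinates.* In $\mathbb R^m$, a point $w$ belongs to at most $N\kappa_m$ lists; this argument is standard [16]. Among the points listing $w$, choose the farthest one, $u$. Any other such point within angle $60^\circ$ of $u$, as seen from $w$, is closer to $u$ than $w$ is. So there are at most $N-1$ of these. Remove them together with $u$, and repeat. The chosen directions are pairwise more than $60^\circ$ apart, so there are at most $\kappa_m$ rounds.

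Let $J=\lfloor\log N-2\log\log N\rfloor$. Take a tree of depth $2^{J-1}$ in which vertices at depth $2^j-1$ have $2^{J-j}$ children for $0\le j<J$, and other internal vertices have one child. It has $2^{J(J+1)/2}$ leaves. A vertex of depth $t\in[2^j,2^{j+1})$ lies in $B(u,|u|+1)$ only if it shares the ancestor of $u$ at depth $\lfloor t/2\rfloor$. There are at most $2^{J-j}$ such vertices for each $t$, so this ball has at most $J2^J+1$ vertices.

Glue $N$ copies at the root. Now $B(u,|u|+1)$ contains the root and its $N2^J$ children, so it contains $B_{N+1}(u)$. Apart from these children it has at most $J2^J+1$ vertices. Each child appears in at most $N\kappa_m$ lists. The precision is therefore at most
$$\frac{J2^J+1}{N}+\kappa_m2^{-J(J-1)/2}.$$
This tends to zero by (C), since $0.402\cdot1.24<1/2$.

*Enough coordinates.* Fix $0<\varepsilon<1$ and apply Lemma 6 with $M=N+1$. Work in one subtree $T_i$, with
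$$q_i\le2^{(1/2+o(1))\log^2N}$$
vertices. Break ties, and let $E(u)$ be the $N+1$ vertices nearest to $u$, including $u$.

*Step 1: cells.* If $w\in E(u)$ and $c$ lies on the path from $u$ to $w$, then $w\in E(c)$. Indeed, every vertex closer to $c$ than $w$ is also closer to $u$ than $w$.

Separate $T_i$ with $Y=N/\varepsilon$, and let $H$ be the union of the sets $E(c)$ over the deleted vertices. Then $|H|\le2\varepsilon q_i$. Call the nonempty parts of the components outside $H$ *cells*. For $u$ in a cell $P$, we have $E(u)\subseteq P\cup H$.

*Step 2: types.* This step is the usual regularity argument for bounded VC dimension [17]. Consider the matrix $I(w\in E(u))$ on $P\times P$. By Lemma 2, it has no $3\times3$ submatrix with exactly one zero in each row and column. So its rows and its columns both have VC dimension at most two.

Put $\delta=\varepsilon^2$. Using (B) on maximal separated families, partition $P$ into at most $K=O(\delta^{-4})$ *types*, such that two vertices of one type have rows differing in at most $2\delta|P|$ places, and likewise for columns. Subdivide so that each type has at most $\lceil\delta|P|\rceil$ vertices. This adds at most $1/\delta$ types, so $K=O(\delta^{-4})$ still suffices.

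Choose a representative of each type uniformly and independently, and write $\bar u$ for the representative of the type of $u$. Compare $I(w\in E(u))$ with $I(\bar w\in E(\bar u))$.

- For pairs of different types, replacing $u$ by $\bar u$ changes at most $2\delta|P|^2$ entries.
- Then replacing $w$ by $\bar w$ changes at most $2\delta|P|^2$ entries in expectation, since $\bar u$ is uniform in its type and independent of $\bar w$.
- Pairs of the same type cause at most $\delta|P|^2$ errors.

Fix representatives giving at most $5\delta|P|^2\le5\varepsilon N|P|$ errors.

*Step 3: directions.* Give the representatives in each cell unit vectors in $\mathbb R^{m-2}$ with pairwise inner products $1/2$. This is possible since $m-2\ge K$ for large $N$. We rotate the cells one at a time so that inner products between different cells are less than $1/2$, following the classical greedy construction of spherical codes [18].

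The cap $\{x:\langle x,e\rangle\ge1/2\}$ has normalized measure at most $(\sqrt3/2)^{m-2}$. Indeed, its cone inside the unit ball lies in the ball of radius $\sqrt3/2$ about $e/2$. So a random rotation fails with probability at most $Kq_i(\sqrt3/2)^{m-2}$. This is less than one for large $N$, because $2.41\log(2/\sqrt3)>1/2$.

For each representative $a$, choose $r(a)$, equal to no distance in the tree, such that $w\in E(a)$ exactly when $\rho(a,w)<r(a)$. The Gram matrix of each cell is positive definite. So for small $\eta>0$ we can perturb the vectors to vectors $z_a$ satisfying
$$|z_a|^2=1+\eta\,r(a),\qquad|z_a-z_b|^2=1+\eta\,\rho(a,b)$$
for distinct $a,b$ in one cell. For different cells we retain $|z_a-z_b|>|z_a|$. Thus $|z_a-z_b|<|z_a|$ exactly when $a,b$ lie in one cell and $b\in E(a)$, and equality never occurs.

*Step 4: the function.* By (A), the set $E(u)$ is cut out by a disc with some centre $o_u$ and radius $s_u$. For large $R$, define
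$$F(w)=(y_w,0)\quad(w\in H),\qquad F(u)=(o_u,Rz_{\bar u})\quad(u\notin H).$$
For $u\notin H$, let $S(u)$ be the set of vertices in the ball about $F(u)$ of squared radius $s_u^2+R^2|z_{\bar u}|^2$. It consists of $E(u)\cap H$ and the vertices $w$ in the cell of $u$ with $\bar w\in E(\bar u)$. By Step 2,
$$\sum_{u\notin H}|S(u)\triangle E(u)|\le5\varepsilon Nq_i.$$

Restrict $F$ to $U_i$, translate the different parts far apart, and perturb to make the function generic. For $u\in U_i\setminus H$, the sets $S(u)\cap U_i$ and $L(u)\cup\{u\}$ are both initial segments in the order of distance from $F(u)$. So one contains the other. Since $|L(u)\cup\{u\}|=|E(u)|$, it follows that
$$|L(u)\cap E(u)|\ge N-1-|S(u)\triangle E(u)|.$$
Discarding the sets $H$ and the exceptions in Lemma 6 leaves precision at least
$$1-\frac1N-\varepsilon-7\varepsilon(1+\varepsilon).$$
Let $N\to\infty$ and then $\varepsilon\to0$. $\square$

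The scope of these results should be kept in mind.

- They are worst-case statements, and their constants are not optimized. They give no numerical prediction for the small ontologies and the values $N=1,3,5$ tested in [1].
- The positive results use knowledge of the tree and exact real numbers. They show what an ontology function can express, not what a particular algorithm learns from a sample.

## Conclusion

A tree structure alone does not let one real number per concept guarantee constant mapping precision. The loss is only logarithmic in the size of the ontologies. For two copies of a unit-edge tree it is at most of order $\log^2N/\log\log N$, whatever the size, and this order is attained. For similarity measuring in unit-edge trees, order $\log^2N$ coordinates are necessary for any fixed positive guarantee and sufficient for precision tending to one.

The following problems remain open.

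- What is the mapping guarantee when edge lengths decrease with depth at a prescribed rate, in line with the description of ontology graphs in [1]?
- Is there a single constant at which the transition in Theorem 3 occurs?
- Can a pairwise learning criterion find the block partitions of Lemma 3 from a small sample?
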